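# STOCHASTIC VARIATIONAL INEQUALITIES: A SHORT CONVERGENCE PROOF FOR SAMPLE AVERAGE APPROXIMATIONS WITH DOMINATED, GRADIENT CONSISTENT SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Chen, Wets and Zhang on expected residual minimization (ERM) asserts that smoothing sample average approximations (SSAA) have minimizers and stationary points in a compact set, and that their cluster points are almost surely minimizers and stationary points of the ERM problem. We prove both assertions by one short argument, which applies the scalar law of large numbers to a supremum of difference quotients. We keep their assumptions on the data: uniformly bounded feasible sets and an integrable bound on the mapping and, for stationary points, on its Jacobian. Nothing more is needed for unsmoothed sample averages or for the exponential smoothing they use. For an abstract smoothing we require an integrable bound on its oscillation (for minimizers), or gradient consistency and an integrable bound on its gradient (for stationary points). These conditions are missing from the February 2011 statement, and we show by examples that the theorem is false if any one of them is omitted.

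**Key words.** Stochastic variational inequalities, expected residual minimization, smoothing, sample average approximation, stationary point, difference quotient.

**AMS subject classifications.** 90C33, 90C15.

## 1. Introduction

A point $u$ of a closed convex set $X\subseteq R^n$ solves the variational inequality defined by $F$ exactly when the gap $\sup_{v\in X}(u-v)^TF(u)$ vanishes. If $F$ and $X$ depend on a random vector $\xi\in\Xi$, one decision can seldom close the gap in every scenario. The ERM approach [4] therefore minimizes the expectation of a residual.

Chen, Wets and Zhang [5] developed this approach for mappings $F:\Xi\times R^n\to R^n$, measurable in $\xi$ and continuously differentiable in the second argument, and sets
$$X_\xi=\{v\mid Av=b_\xi,\ v\ge0\},$$
where $A\in R^{m\times n}$ has rank $m$ and $b_\xi$ is a random vector. Put
$$A^\dagger=A^T(AA^T)^{-1},\qquad P=I-A^\dagger A,\qquad u(\xi,x)=Px+A^\dagger b_\xi .$$
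Decisions range over a nonempty set $D=\{x\mid Px+\underline c\ge0\}$, where $\underline c\le A^\dagger b_\xi$ for all $\xi$. The residual is
$$f(\xi,x)=\max_{v\in X_\xi}\ell(\xi,x,v),\qquad \ell(\xi,x,v)=(u(\xi,x)-v)^TF(\xi,u(\xi,x)), \tag{1.1}$$
written $u^TF+Q$ in [5]. Given smoothing functions $f_\mu$, with $f_0=f$, and an independent, identically distributed (iid) sample $\xi^1,\xi^2,\dots$, the ERM and SSAA problems are
$$\min_{x\in D}\ \varphi(x)=E[f(\xi,x)]\qquad\text{and}\qquad \min_{x\in D}\ \Phi^N_\mu(x)=\frac1N\sum_{i=1}^Nf_\mu(\xi^i,x). \tag{1.2}$$

The main result of [5] is that both problems are solvable in the compact set $D_1=PD$ (Theorem 2.8 and Lemma 3.6), and that cluster points of SSAA minimizers and stationary points are almost surely (a.s.) ERM minimizers and stationary points (Theorems 3.7 and 3.9). All our references to [5], including comments on its hypotheses, concern the version of 20 February 2011.

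The existing proofs known to us first establish a law of large numbers for functions or for set-valued mappings.

- *Epigraphical laws.* The proof in [5] uses such a law, cf. [1], for the objectives and again for their subderivatives. It also uses perturbation bounds for linear programs and Clarke regularity. Closest to our argument is that of Milz [9], who treats unsmoothed problems in Banach spaces. He applies the law of [1] to Clarke's directional derivatives and then invokes Clarke's interchange theorem [6, Theorem 2.7.2].
- *Uniform laws.* Minimizers can be handled by a uniform law such as Jennrich's [8]. For stationary points, one combines the set-valued law of Shapiro and Xu [11] with the same interchange theorem. Smoothing is studied in terms of expected subdifferentials in [2, 15]. Tian and Royset show that the exact uniform law for subdifferentials can fail [12]. They recover it under separability or definability conditions [13], in the latter case through a class of difference quotients.

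The contribution of this paper is a proof that needs none of these results. If $\bar x$ is not a solution, moving toward some point $y$ lowers $\varphi$. We show that the same move eventually lowers $\Phi^N_\mu$ from every point near $\bar x$. A full step rules out minimizers, and short steps rule out stationary points.

The tool is Wald's device [14] of taking a supremum over a shrinking neighborhood before averaging. It also underlies the usual proofs of the epigraphical and uniform laws. The saving comes from applying it once, one-sidedly, to difference quotients. These commute with averages, so no subdifferential calculus is required.

One qualification is unavoidable. Read literally, for every smoothing function that [5] admits, its Theorems 3.7 and 3.9 are false. We prove their full conclusions under conditions (S1)–(S3) below. These are automatic for unsmoothed averages and for the smoothing constructed in [5]. For minimizers, we also show that every smoothing is admissible if $\mu$ decreases fast enough.

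Section 2 collects elementary facts about $f$, and Section 3 contains the convergence proof. Section 4 verifies (S1)–(S3) for exponential smoothing and gives the counterexamples.

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, gradients are taken in $x$, and $e(Y,Z)=\sup_{y\in Y}\operatorname{dist}(y,Z)$. A point $x$ of a convex set $C$ is *stationary* for $g$ on $C$ if
$$\liminf_{t\downarrow0}\frac{g(x+t(y-x))-g(x)}{t}\ge0\qquad\text{for all }y\in C .$$
For functions that are locally Lipschitz on $C$, this is the subderivative condition of [5]. Every minimizer is stationary.

## 2. The residual function

We use the following parts of [5, Assumption 2]. As in [5], the second is needed only for stationary points.

**(A1)** *There are $\gamma>0$ and an integrable $d$ such that $X_\xi\subseteq[0,\gamma]^n$ and $\|F(\xi,u(\xi,x))\|\le d(\xi)$ for all $\xi\in\Xi$, $x\in D$.*

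**(A2)** *There is an integrable $d_1$ such that $\|F'(\xi,u(\xi,x))\|\le d_1(\xi)$ for all $\xi\in\Xi$, $x\in D$.*

Let $\rho=\gamma\sqrt n$ and, under (A2), $L_0=d+\rho d_1$.

**Lemma 2.1.** *Suppose (A1) holds.*

*(i) $D_1$ is a nonempty compact convex subset of $D$ with diameter at most $\rho$.*

*(ii) $f$ is measurable in $\xi$ and continuous in $x$, and $0\le f(\xi,x)\le\rho d(\xi)$ for $x\in D$.*

*(iii) If (A2) also holds, then $\|\nabla\ell(\xi,x,v)\|\le L_0(\xi)$ for $x\in D$ and $v\in X_\xi$. Hence $f(\xi,\cdot)$ is $L_0(\xi)$-Lipschitz on $D$.*

*Proof.* (i) The matrix $P$ is the orthogonal projector onto $\ker A$, so $D_1=D\cap\ker A$ is closed and convex. For $x\in D$ we have $Au(\xi,x)=b_\xi$ and $u(\xi,x)\ge Px+\underline c\ge0$, that is, $u(\xi,x)\in X_\xi$. In particular, $D_1+A^\dagger b_\xi\subseteq[0,\gamma]^n$.

(ii) The bounds follow from $u(\xi,x)\in X_\xi$ and (A1). For each invertible $m\times m$ column submatrix $A_B$ of $A$, let $v_B(\xi)$ equal $A_B^{-1}b_\xi$ on the index set $B$ and zero elsewhere. The vertices of the polytope $X_\xi$ are the nonnegative vectors among these. Thus
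$$f(\xi,x)=\max\{\ell(\xi,x,v_B(\xi))\mid v_B(\xi)\ge0\}.$$
This finite maximum is measurable in $\xi$ and continuous in $x$.

(iii) With $u=u(\xi,x)$, we have $\nabla\ell(\xi,x,v)=P\,[F(\xi,u)+F'(\xi,u)^T(u-v)]$. □

The next lemma is Danskin's classical argument [7], in the form we need.

**Lemma 2.2.** *Under (A1), for all $\xi\in\Xi$ and $\bar x,y\in D_1$, the directional derivative $f'(\xi,\bar x;y-\bar x)$ exists and*
$$\limsup_{x\to\bar x,\ t\downarrow0}\frac{f(\xi,x+t(y-x))-f(\xi,x)}{t}\le f'(\xi,\bar x;y-\bar x). \tag{2.1}$$

*Proof.* We suppress $\xi$. Let $V$ be the set of vertices that attain the maximum at $\bar x$, and let $a=\max_{v\in V}\nabla\ell(\bar x,v)^T(y-\bar x)$.

For $(x,t)$ near $(\bar x,0)$, the maximum at $x+t(y-x)$ is attained by some $v\in V$. Since $f(x)\ge\ell(x,v)$, the mean value theorem bounds the quotient in (2.1) from above by $\nabla\ell(z,v)^T(y-x)$, for some $z$ between $x$ and $x+t(y-x)$. So the upper limit is at most $a$.

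On the other hand, for each $v\in V$ we have $\ell(\cdot,v)\le f$, with equality at $\bar x$. So for $x=\bar x$ the lower limit of the quotient is at least $a$. Hence $f'(\bar x;y-\bar x)=a$. □

## 3. Convergence of the SSAA method

Let $M\subseteq[0,\infty)$, with $0\in M$, be the set of smoothing parameters in use. From now on, $\mu$ always lies in $M$.

**Definition 3.1.** (cf. [5, Definition 3.1]) *A family $\{f_\mu\}$ with $f_0=f$ is a* smoothing *of $f$ if each $f_\mu$ with $\mu>0$ is measurable in $\xi$ and continuously differentiable in $x$, and*
$$\lim_{z\to x,\ \mu\to0}f_\mu(\xi,z)=f(\xi,x)\qquad\text{for all }\xi,\ x. \tag{3.1}$$

To make suprema over $\mu$ measurable, we suppose that either $M$ is countable, which covers any prescribed sequence of parameters, or $f_\mu(\xi,x)$ is continuous in $\mu$.

Let $S^*$ and $S^N_\mu$ be the sets of minimizers of $\varphi$ and $\Phi^N_\mu$ on $D_1$. Let $T^*$ and $T^N_\mu$ be their sets of stationary points on $D_1$.

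**Lemma 3.2.** *Under (A1), these four sets are nonempty. For $\varphi$ and $\Phi_0^N$, the minimizers (stationary points) on $D_1$ are exactly the minimizers (stationary points) on $D$ that lie in $D_1$. The same holds for $\Phi^N_\mu$ if $f_\mu(\xi,x)=f_\mu(\xi,Px)$ for all $\xi$ and $x$.*

*Proof.* Each $\Phi^N_\mu$ is continuous, and $\varphi$ is continuous on $D$ by dominated convergence. They therefore attain their minima on $D_1$. If $g=g\circ P$, $x\in D_1$ and $y\in D$, then
$$g(x+t(y-x))=g(x+t(Py-x)),\qquad 0\le t\le1.$$
So testing $x$ against $y\in D$ is the same as testing it against $Py\in D_1$. Finally, $f(\xi,x)=f(\xi,Px)$ by (1.1). □

The invariance $f_\mu(\xi,x)=f_\mu(\xi,Px)$ is used tacitly in [5, (3.7)]. It plays no role in our convergence proof. For convergence we consider the following conditions, required for all $\xi\in\Xi$, $x,y\in D_1$ and $\mu>0$. They are void when $M=\{0\}$.

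**(S1)** $|f_\mu(\xi,y)-f_\mu(\xi,x)|\le K(\xi)$, *with $K$ integrable.*

**(S2)** $\|\nabla f_\mu(\xi,x)\|\le L(\xi)$, *with $L$ integrable.*

**(S3)** $\displaystyle\limsup_{D_1\ni z\to x,\ \mu\downarrow0}\nabla f_\mu(\xi,z)^T(y-x)\le f'(\xi,x;y-x)$.

**Theorem 3.3.** *Suppose (A1) holds, $\{f_\mu\}$ is a smoothing of $f$, and the sample is iid.*

*(i) Under (S1), the following holds with probability one. Whenever $N_j\to\infty$, $\mu_j\to0$ and $x^j\in S^{N_j}_{\mu_j}$, the sequence $\{x^j\}$ has a cluster point, and all its cluster points lie in $S^*$. Moreover, $e(S^N_\mu,S^*)\to0$ as $N\to\infty$ and $\mu\to0$.*

*(ii) Under (A2), (S2) and (S3), the same conclusions hold with $T^N_\mu$ and $T^*$ in place of $S^N_\mu$ and $S^*$.*

*Proof.* We prove both parts together. "Solution" means minimizer on $D_1$ in (i) and stationary point on $D_1$ in (ii). Fix a point $\bar x\in D_1$ that is not a solution for $\varphi$.

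*Step 1: a better point.* There is $y\in D_1$ such that $E[g]<0$, where
$$g(\xi)=f(\xi,y)-f(\xi,\bar x)\ \text{ in (i)},\qquad g(\xi)=f'(\xi,\bar x;y-\bar x)\ \text{ in (ii)}.$$
In (i) this is immediate. In (ii) it holds because $\varphi'(\bar x;y-\bar x)=E[g]$, by Lemmas 2.1(iii) and 2.2 and dominated convergence.

*Step 2: an envelope.* For $k=1,2,\dots$, let $J_k=\{1\}$ in (i) and $J_k=(0,1/k)$ in (ii). Put $U_k=\{x\in D_1\mid\|x-\bar x\|<1/k\}$ and
$$G_k(\xi)=\sup\left\{\frac{f_\mu(\xi,x+t(y-x))-f_\mu(\xi,x)}{t}\ \Big|\ x\in U_k,\ \mu<1/k,\ t\in J_k\right\}.$$
By continuity, each variable may be restricted to a countable dense set, so $G_k$ is measurable. Taking $x=\bar x$ and $\mu=0$ shows that $G_k\ge g$. By Lemma 2.1, $G_k\le K+\rho d$ in (i), and $G_k\le\rho(L+L_0)$ in (ii).

Moreover, $G_k(\xi)\to g(\xi)$. In (i) this is (3.1) at $y$ and at $\bar x$. In (ii), the quotients with $\mu=0$ are covered by (2.1). For $\mu>0$, the mean value theorem shows that the quotient equals
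$$\nabla f_\mu(\xi,z)^T(y-x)\le\nabla f_\mu(\xi,z)^T(y-\bar x)+L(\xi)/k$$
for some $z\in D_1$ with $\|z-\bar x\|\le(1+\rho)/k$, and (S3) applies.

By dominated convergence, we can fix $k$ with $E[G_k]<0$.

*Step 3: averaging.* By the strong law of large numbers for $G_k$, almost surely, for all large $N$,
$$\frac{\Phi^N_\mu(x+t(y-x))-\Phi^N_\mu(x)}{t}\le\frac1N\sum_{i=1}^NG_k(\xi^i)\le\frac12E[G_k]<0 \tag{3.2}$$
simultaneously for all $x\in U_k$, $\mu<1/k$ and $t\in J_k$. For these $N$ and $\mu$, no point of $U_k$ is a solution for $\Phi^N_\mu$. Since $U_k$ is open in $D_1$, almost surely it contains no cluster point of any sequence in the statement.

Every non-solution $\bar x$ has such a neighborhood. As $D_1$ has a countable base, countably many of these neighborhoods cover all non-solutions. So, outside one null set, every cluster point is a solution for $\varphi$.

Cluster points exist because $D_1$ is compact. If the excess did not tend to zero, some sequence $\{x^j\}$ would stay at distance at least $\varepsilon>0$ from the solutions for $\varphi$. So would its cluster points, a contradiction. □

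For minimizers, (S1) can be replaced by a restriction on how $\mu$ depends on $N$.

**Corollary 3.4.** *Suppose (A1) holds and the sample is iid. For every smoothing of $f$ there are deterministic numbers $\delta_N>0$ such that the conclusions of Theorem 3.3(i) hold along pairs $(N,\mu)$ with $\mu<\delta_N$.*

*Proof.* By (3.1) and the compactness of $D_1$, the measurable functions
$$\varepsilon_r(\xi)=\sup\{|f_\mu(\xi,x)-f(\xi,x)|\mid x\in D_1,\ \mu<r\}$$
decrease to zero as $r\downarrow0$. Choose $\delta_N$ with $\operatorname{prob}\{\varepsilon_{\delta_N}>1/N\}\le N^{-3}$. By the union bound and the Borel–Cantelli lemma, almost surely $|\Phi^N_\mu-\Phi^N_0|\le1/N$ on $D_1$ for all large $N$ and all $\mu<\delta_N$. Inequality (3.2) for $M=\{0\}$ then gives
$$\Phi^N_\mu(y)-\Phi^N_\mu(x)\le\tfrac12E[G_k]+2/N<0\qquad(x\in U_k)$$
for all large $N$. The rest of Step 3 is unchanged. □

**Remark 1.** With $M=\{0\}$, Theorem 3.3 gives the convergence of ordinary sample average approximations under the assumptions on the data alone. Neither Assumption 1 of [5] nor the regularity of $Q$ has to be assumed.

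**Remark 2.** Each of (S1)–(S3) supports a step taken in [5]. The proof of Theorem 3.7 there lets $\mu\downarrow0$ inside expectations and sample averages, which (S1) justifies. The proof of Theorem 3.9 uses a Lipschitz constant common to all $\Phi^N_\mu$, which (S2) provides a.s. It also evaluates derivatives at moving points, whereas its hypothesis (3.10) concerns only the fixed point $z=x$. Condition (S3) lets $z$ move. It is a directional form of gradient consistency; see [3] and [5, Lemma 4.4].

## 4. Application and examples

We first check (S1)–(S3) for exponential smoothing, and then show that none of them can be omitted.

### 4.1. Application

In the traffic model of [5], the paths are partitioned into groups $I_1,\dots,I_m$, one for each origin-destination pair, and
$$X_\xi=\Big\{v\ge0\ \Big|\ \sum_{j\in I_i}v_j=(b_\xi)_i,\ i=1,\dots,m\Big\}.$$
Writing $u=u(\xi,x)$, the smoothing of [5, (4.13)] is
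$$f_\mu(\xi,x)=u^TF(\xi,u)+\mu\sum_{i=1}^m(b_\xi)_i\ln\sum_{j\in I_i}e^{-F_j(\xi,u)/\mu}. \tag{4.1}$$
For a general matrix $A$, the same standard smoothing of a maximum [10] gives
$$f_\mu(\xi,x)=\mu\ln\sum_{B:\ v_B(\xi)\ge0}e^{\ell(\xi,x,v_B(\xi))/\mu}. \tag{4.2}$$

**Proposition 4.1.** *Let $M=[0,\bar\mu]$ with $\bar\mu>0$, and suppose (A1) holds. Then (4.1), in the traffic model, and (4.2), in general, are smoothings of $f$. They are continuous in $\mu$ and satisfy $f_\mu(\xi,x)=f_\mu(\xi,Px)$, (S1) and (S3). Under (A2) they also satisfy (S2).*

*Proof.* Both functions depend on $x$ only through $u$, which gives the invariance. The inequalities
$$\max_ja_j\le\mu\ln\sum_{j=1}^pe^{a_j/\mu}\le\max_ja_j+\mu\ln p$$
yield $0\le f_\mu-f\le c\mu$, with $c=n\gamma\ln n$ for (4.1) and $c=\ln\binom nm$ for (4.2). This proves (3.1), (S1) and continuity at $\mu=0$. Continuity for $\mu>0$ is clear.

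Differentiation gives $\nabla f_\mu(\xi,z)=\nabla\ell(\xi,z,w)$ for a point $w=w(\xi,z,\mu)\in X_\xi$. For (4.1), $w$ splits the demand $(b_\xi)_i$ among the paths $j\in I_i$ in proportion to $e^{-F_j/\mu}$. For (4.2), $w$ is the average of the feasible $v_B$ with weights proportional to $e^{\ell(\xi,z,v_B)/\mu}$. Under (A2), Lemma 2.1(iii) now gives (S2).

As $z\to x$ and $\mu\downarrow0$, the weight of any term that is not maximal in its sum at $x$ tends to zero. Hence every cluster point $\bar w$ of $w$ satisfies $\ell(\xi,x,\bar w)=f(\xi,x)$. Since $\ell(\xi,\cdot,\bar w)\le f(\xi,\cdot)$, it follows that
$$\nabla\ell(\xi,x,\bar w)^T(y-x)\le f'(\xi,x;y-x).$$
As $X_\xi$ is compact and $\nabla\ell$ is continuous in $(z,w)$, this proves (S3). □

For these smoothings, Lemma 3.2 and Theorem 3.3 therefore give all the conclusions of [5, Theorems 3.7 and 3.9] with no added hypothesis.

### 4.2. Examples

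Let $\xi$ be uniform on $[-1,1]$, and take
$$A=(1,\ 1),\qquad b_\xi=2,\qquad \underline c=(1,1)^T,\qquad F\equiv(1,0)^T,\qquad M=\{0,1,\tfrac12,\tfrac13,\dots\}.$$
With $s=(x_1-x_2)/2$, we have $u=(1+s,1-s)^T$ and $f=\varphi=1+s$. The set $D_1$ is parametrized by $s\in[-1,1]$, and $S^*=T^*=\{-1\}$.

All assumptions of [5] on the data hold, and $Q\equiv0$ is regular. Every smoothing below satisfies (3.1). Each also satisfies $\nabla f_\mu(\xi,x)\to\nabla f(\xi,x)$ for fixed $(\xi,x)$, and hence [5, (3.10)].

**Example 4.1.** *(S3) cannot be omitted.* Let
$$f_\mu=1+s+\frac{2\mu^3}{\mu^2+s^2},\qquad\text{so that}\qquad\frac{\partial f_\mu}{\partial s}=1-\frac{4\mu^3s}{(\mu^2+s^2)^2}.$$
Then $0\le f_\mu-f\le2\mu$ and $|\partial f_\mu/\partial s|\le3$, so (S1) and (S2) hold. The derivative vanishes at $s=\mu$. These stationary points converge to $0\notin T^*$.

**Example 4.2.** *Neither (S1) nor (S2) can be omitted.* Let $\sigma_\mu(\xi)=\operatorname{sign}\xi$ if $|\xi|<\mu$, and $\sigma_\mu(\xi)=0$ otherwise. Then $E[\sigma_\mu]=0$, and for each $\xi$ we have $\sigma_\mu(\xi)=0$ once $\mu$ is small.

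Let $H_N$ be the event that exactly one of $\xi^1,\dots,\xi^N$ lies in $(-1/N,1/N)$ and that it is negative. Its probability is $\frac12(1-1/N)^{N-1}\ge1/(2e)$. Hence, with probability at least $1/(2e)$, infinitely many $H_N$ occur. On $H_N$, with $\mu=1/N$, the sample mean of $\sigma_\mu$ is $-\mu$.

(a) Let $f_\mu=1+s+2\sigma_\mu(\xi)s/\mu$. On $H_N$ we have $\Phi^N_{1/N}=1-s$, whose minimizer is $1\notin S^*$. Thus Theorem 3.3(i) fails without (S1), even though $E[f_\mu]=\varphi$ for every $\mu$.

(b) Let $f_\mu=1+s+\mu\sigma_\mu(\xi)\sin(s/\mu^2)$, which satisfies (S1) and (S3). On $H_N$ we have $\Phi^N_{1/N}=1+s-N^{-2}\sin(N^2s)$, which is stationary at $0\notin T^*$. Thus Theorem 3.3(ii) fails without (S2).

**Remark 3.** The invariance in Lemma 3.2 cannot be omitted either. For $f_\mu=1+s+\mu(x_1+x_2)$ with $\mu>0$, the function $\Phi^N_\mu$ has neither a minimizer nor a stationary point on $D$.
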